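# Plug-in Kolmogorov–Smirnov tests for spike trains: short proofs of the asymptotic level and of the underlying estimation bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Reynaud-Bouret, Tuleau-Malot, Rivoirard and Grammont test a model for i.i.d. spike trains by rescaling time with an estimated intensity and laying $p$ trials end to end. They proved that the resulting Kolmogorov–Smirnov statistic keeps its usual limit when the total $\mathbb L_1$ error of the estimates is $o_{\mathbb P}(\sqrt p)$ and a fixed proportion, less than one, of the expected rescaled length is used. We give a short proof, in which the whole effect of estimation is handled by one deterministic inequality and Markov's inequality. We also reprove the two estimation bounds that go with the test. For a bounded Poisson intensity, the Goldenshluger–Lepski oracle inequality follows from a sixth moment, without any concentration inequality. For Hawkes processes with non-negative interactions, piecewise constant on a fixed partition, the Lasso rate follows from the first-order condition.

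## 1 Introduction

A point process becomes a unit-rate Poisson process when time is measured by its compensator. Since Ogata [3], this fact has been the usual way to check a model for event times. In practice the compensator is estimated, and the estimation error changes the law of the test statistic. The remedy of [1], revised in [2], is to estimate on all $n$ trials and to test on only $p\ll n$ of them. This procedure has since been taken up for marked Hawkes processes [4]. For one long record and a parametric model, the error is not negligible and other methods are needed [5].

The central result of [1] is that this test has the prescribed asymptotic level. It appears there as Lemma 6 for general counting processes, and as Theorems 4 and 6 for Poisson and Hawkes processes. Its proof, the only one we know outside the revision [2], returns to the original time axis through generalized inverses of the true and estimated compensators. It then clips both compensators, compares three auxiliary statistics and uses an exponential tail bound.

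We stay on the rescaled axis and follow each spike. Estimation moves every point by at most $\varepsilon=o_{\mathbb P}(\sqrt p)$. This changes the unnormalized statistic by $O_{\mathbb P}(\varepsilon)$, plus one unit for each point that crosses the end of the test window. A first moment counts these points, and the proof is complete. The effect of moving points is the classical comparison of the Lévy and Kolmogorov distances (see [6]). Counting points near the end of the window is an idea already present in [1].

The test needs estimates with known rates, which Theorems 2 and 5 of [1] provide. We reprove both.

- Theorem 2 of [1] is an oracle inequality for the bandwidth rule of Goldenshluger and Lepski [7]. Its proof uses the Talagrand-type inequality of [8] and computations from [9]. The density analogue in [10] also rests on concentration. We keep the standard deterministic step and replace the probabilistic step by one application of Mecke's formula. Summing high moments over bandwidths goes back at least to Stone [11], and bounding moments by integration by parts is in the spirit of Chatterjee [12].
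- Theorem 5 of [1] is deduced there from the general Lasso theory of [13]. The dimension being fixed, a classical argument suffices (compare [14]).

Section 2 treats general counting processes, Section 3 Poisson processes and Section 4 Hawkes processes. The proofs are in the Additional Files and use no result of [1] or [2].

**Notations:** Trials are i.i.d. and spikes are simple points. Trial $i$ has spike train $N^{(i)}$ on $(0,T]$ and conditional intensity $\lambda^{(i)}$ with respect to its own history, with $\int_0^T\lambda^{(i)}<\infty$ almost surely. We write $\mathcal K$ for the Kolmogorov distribution, $k_\alpha$ for its $\alpha$-quantile, $\star$ for convolution and $v'$ for the transpose of $v$. The constant $C$ may change from line to line.

## 2 General Counting Processes

### 2.1 The cumulated test

Given $L>0$ and a finite family $x=(x_j)$ of real numbers, put
$$m(x)=\#\{j:x_j\le L\},\qquad \Phi(x)=\sup_{0\le u\le1}\big|\#\{j:x_j\le uL\}-u\,m(x)\big|,\qquad Z(x)=\frac{\Phi(x)}{\sqrt{m(x)}},$$
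with $Z(x)=0$ if $m(x)=0$. Thus $Z(x)$ is the Kolmogorov–Smirnov statistic for uniformity on $[0,L]$. The test of [1] runs as follows.

1. Using all $n$ trials, compute integrable estimates $\hat\lambda^{(i)}$ of the intensities.
2. Choose $p=p(n)$ trials independently of the data and label them $1,\dots,p$. Set $L=p\theta$, for a fixed $\theta>0$.
3. For $i\le p$, send each spike $t$ of trial $i$ to $\sum_{j<i}\int_0^T\hat\lambda^{(j)}+\int_0^t\hat\lambda^{(i)}$. Call $y$ the family of images.
4. Reject if $Z(y)>k_{1-\alpha}$ (test by upper values), or if $Z(y)<k_\alpha$ (test by lower values).

### 2.2 Asymptotic level

**Theorem 1.** *Assume that $p\to\infty$, that $0<\theta<\mathbb E\int_0^T\lambda^{(1)}$, and that*
$$\varepsilon_p:=\sum_{i=1}^p\int_0^T|\hat\lambda^{(i)}(t)-\lambda^{(i)}(t)|\,dt=o_{\mathbb P}(\sqrt p).\tag{1}$$
*Then $Z(y)$ converges in law to $\mathcal K$. Hence each of the two tests rejects with probability tending to $\alpha$.*

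This is Lemma 6 of [1], and it is proved in Additional File 1. The estimates may depend on the tested trials in any way. They may also take negative values, as the Lasso estimate can, since the estimated compensator is never inverted.

## 3 Inhomogeneous Poisson Processes

In this section the trials are Poisson processes with a common deterministic intensity $\lambda$, extended by $0$ outside $[0,T]$. Their superposition $N^a$ is a Poisson process with intensity $n\lambda$. Let $N_{tot}$ be its number of points.

### 3.1 Data-driven bandwidth

Take $K\in\mathbb L_1\cap\mathbb L_2$ with $\int K=1$, a finite set $\mathcal H$ of bandwidths, and $\eta>0$. With $K_h=h^{-1}K(\cdot/h)$, define
$$\hat\lambda_h=\frac1n\sum_{x\in N^a}K_h(\cdot-x),\qquad v(h)=\frac{(1+\eta)\|K\|_2\sqrt{N_{tot}}}{n\sqrt h},\qquad \mathrm{pen}(h)=(1+\|K\|_1)\,v(h),$$
$$A(h)=\max_{h'\in\mathcal H}\big\{\|K_h\star\hat\lambda_{h'}-\hat\lambda_{h'}\|_2-\mathrm{pen}(h')\big\}_+,\qquad \hat h\in\arg\min_{h\in\mathcal H}\{A(h)+\mathrm{pen}(h)\}.$$

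**Theorem 2.** *Assume that $\|\lambda\|_\infty<\infty$ and that $\mathcal H\subset\{1/D: D\in\mathbb N,\ 1\le D\le\delta n\}$ for some $\delta>0$. Then*
$$\mathbb E\|\hat\lambda_{\hat h}-\lambda\|_2^2\le C_1\min_{h\in\mathcal H}\Big\{\|K_h\star\lambda-\lambda\|_2^2+\frac{\|\lambda\|_1\|K\|_2^2}{nh}\Big\}+\frac{C_2}{n},$$
*where $C_1=3(3+2\|K\|_1)^2(1+\eta)^2$ and $C_2$ depends only on $\delta,\eta,\|K\|_1,\|K\|_2,\|\lambda\|_1,\|\lambda\|_\infty$.*

This is Theorem 2 of [1], and it is proved in Additional File 2.

### 3.2 Goodness-of-fit test

**Corollary 1.** *Let $\hat\lambda$ be any estimate of $\lambda$, used for every trial. If $0<\theta<\int_0^T\lambda$, $p\to\infty$ and $p\,\mathbb E\int_0^T(\hat\lambda-\lambda)^2\to0$, then both tests have asymptotic level $\alpha$.*

Indeed, the Cauchy–Schwarz inequality gives $\varepsilon_p^2/p\le pT\int_0^T(\hat\lambda-\lambda)^2$, so (1) holds. A risk $O(n^{-\zeta})$ and a subsample of size $\lfloor n^\rho\rfloor$, with $0<\rho<\zeta$, give Theorem 4 of [1].

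## 4 Hawkes Processes

Each trial now records $M$ neurons $N_1,\dots,N_M$. Fix a bin width $\Delta>0$ and a number $J$ of bins. Let $R_t$ be the vector whose first coordinate is $1$ and whose other coordinates are
$$\Delta^{-1/2}N_j\big([t-k\Delta,\,t-(k-1)\Delta)\big),\qquad j\le M,\ k\le J.$$
We work under the following assumption.

**(H)** On $(0,T]$, each neuron $\ell$ has intensity $\lambda_\ell(t)=R_t'\beta_\ell$. The first coordinate of $\beta_\ell$ is positive and the others are non-negative. The spikes in $[-J\Delta,0]$ are observed, and their number has a finite third moment.

This is the model of Theorem 5 of [1], with the initial condition made explicit. The moment condition is trivial for a process started empty. It also holds for the stationary subcritical process, whose counts have an exponential moment [13, Section 5].

### 4.1 Lasso estimate

Fix a neuron $\ell$ and an interval $[a,b]\subset[0,T]$ with $a<b$ and $b>J\Delta$. (In [1], $a>J\Delta$.) Put
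$$\mathbf G=\sum_{i=1}^n\int_a^bR^{(i)}_t(R^{(i)}_t)'\,dt,\qquad \mathbf b=\sum_{i=1}^n\int_a^bR^{(i)}_t\,dN^{(i)}_\ell(t).$$
The estimate $\tilde\beta$ minimizes $\beta'\mathbf G\beta-2\beta'\mathbf b+2\sum_zd_z|\beta_z|$. Here, for a fixed $\gamma>0$ and each coordinate $z$,
$$d_z=\sqrt{2\gamma\ln(n(b-a))\,\hat V_z}+\frac{\gamma\ln(n(b-a))}{3}\hat B_z,$$
$$\hat V_z=\sum_{i=1}^n\int_a^b(R^{(i)}_{t,z})^2\,dN^{(i)}_\ell(t),\qquad \hat B_z=\sup_{i\le n,\ t\in[a,b]}R^{(i)}_{t,z}.$$

**Theorem 3.** *Under (H), with $M,J,\Delta,a,b,\gamma$ fixed, $\|\tilde\beta-\beta_\ell\|^2=O_{\mathbb P}(\ln n/n)$. The same holds if any of the $\hat B_z$ are replaced by a constant multiple of $\ln n$.*

The proof is in Additional File 3. The result implies Theorem 5 of [1], which gives the bound $C(\ln n)^3/n$ with probability tending to one, for the modified weights and large $\gamma$.

### 4.2 Goodness-of-fit test

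**Corollary 2.** *In the setting of Theorem 3, test neuron $\ell$ with $\hat\lambda^{(i)}(t)=(R^{(i)}_t)'\tilde\beta$. If $0<\theta<\mathbb E\int_0^T\lambda_\ell$, $p\to\infty$ and $p\ln n/n\to0$, then both tests have asymptotic level $\alpha$.*

Indeed,
$$\frac{\varepsilon_p}{\sqrt p}\le\sqrt p\,\|\tilde\beta-\beta_\ell\|\cdot\frac1p\sum_{i=1}^p\int_0^T\|R^{(i)}_t\|\,dt,$$
and the last average has a finite mean that does not depend on $p$ (Additional File 3). So (1) holds. The choice $p=\lfloor n^\rho\rfloor$, with $0<\rho<1$, gives Theorem 6 of [1].

## 5 Conclusion

The cumulated test keeps its level because its statistic is stable under a small displacement of all the points and the insertion or removal of a few. This stability is deterministic, and the probability needed on top of it is classical. As in [1], the results concern the level and not the power, and the Hawkes results require a fixed partition and non-negative interactions. We have not revisited Theorems 1 and 3 of [1], on the exponentiality and aggregated tests, where the plug-in step is already a triangle inequality.

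## 6 Additional Files

### 6.1 Additional file 1 — Proof of Theorem 1

We use the two classical facts that justify the test when the intensity is known.

- **Time rescaling** (Meyer, Papangelou; see [15]). If a simple counting process on $\mathbb R_+$ has a continuous compensator $\Lambda$ with $\Lambda(\infty)=\infty$ almost surely, then the images of its points under $\Lambda$ form a unit-rate Poisson process.
- **Kolmogorov's theorem** (see [16]). If $x$ consists of $k$ i.i.d. uniform points of $[0,L]$, then $Z(x)$ converges in law to the continuous distribution $\mathcal K$ as $k\to\infty$.

**Lemma 1.** *Let $x$ and $y$ be finite families with the same indices and with $|x_j-y_j|\le\varepsilon$ for all $j$. Let $r=\#\{j:|x_j-L|\le\varepsilon\}$. Then*
$$|m(y)-m(x)|\le r,\qquad |\Phi(y)-\Phi(x)|\le r+\varepsilon\,m(x)/L.$$

*Proof.* Let $U$ be the uniform distribution function of $[0,L]$. For a set $I$ of indices, put
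$$\Phi_I(x)=\sup_{s\in\mathbb R}\Big|\sum_{j\in I}\big(\mathbf 1_{\{x_j\le s\}}-U(s)\big)\Big|.$$
For $I=I_x:=\{j:x_j\le L\}$, the sum vanishes when $s>L$, and it lies between $0$ and its value at $0$ when $s<0$. Hence $\Phi(x)=\Phi_{I_x}(x)$, and likewise for $y$.

*Changing the indices.* An index in exactly one of $I_x$ and $I_y$ satisfies $|x_j-L|\le\varepsilon$, so there are at most $r$ such indices. Each summand is at most $1$ in absolute value. Thus $|m(y)-m(x)|\le r$ and $|\Phi_{I_y}(y)-\Phi_{I_x}(y)|\le r$.

*Moving the points.* We have $\mathbf 1_{\{x_j\le s-\varepsilon\}}\le\mathbf 1_{\{y_j\le s\}}\le\mathbf 1_{\{x_j\le s+\varepsilon\}}$ and $|U(s\pm\varepsilon)-U(s)|\le\varepsilon/L$. So $\Phi_I(y)\le\Phi_I(x)+\varepsilon\,\#I/L$ for every $I$, and the same holds with $x$ and $y$ exchanged. Take $I=I_x$. □

**Proof of Theorem 1.** Let $x$ be the family given by step 3 of the test when the true intensities are used. Then $|x_j-y_j|\le\varepsilon_p$ for every $j$.

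Lay the $p$ trials end to end on $(0,pT]$, and continue after $pT$ with an independent unit-rate Poisson process. Reveal these pieces one after another. By independence, the intensity of the resulting process is $\lambda^{(1)},\dots,\lambda^{(p)}$ in turn, and then $1$. Time rescaling therefore produces a unit-rate Poisson process $\Pi$, whose points in $[0,\sum_{i\le p}\int_0^T\lambda^{(i)}]$ are those of $x$.

By the law of large numbers, this interval contains $[0,L]$ with probability tending to one. Given their number, the points of $\Pi$ in $[0,L]$ are i.i.d. uniform, and this number is Poisson with mean $L\to\infty$. Kolmogorov's theorem gives
$$m(x)/L\xrightarrow{\ \mathbb P\ }1,\qquad Z(x)\xrightarrow{\ \mathcal L\ }\mathcal K.$$

Apply Lemma 1 with $\varepsilon=\varepsilon_p$, and let $c,w>0$. When $\varepsilon_p\le c\sqrt L$, the count $r$ is at most $\Pi([L-c\sqrt L,L+c\sqrt L])$, whose mean is at most $2c\sqrt L$. By Markov's inequality,
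$$\mathbb P(r>w\sqrt L)\le\mathbb P(\varepsilon_p>c\sqrt L)+2c/w.$$
Letting $p\to\infty$ and then $c\to0$ shows that $r=o_{\mathbb P}(\sqrt L)$. Lemma 1 now yields $m(y)/L\to1$ in probability and $\Phi(y)=\Phi(x)+o_{\mathbb P}(\sqrt L)$. By Slutsky's lemma, $Z(y)$ converges in law to $\mathcal K$. □

*Remark.* If some $y_j$ are negative, we have counted them in $m(y)$. There are at most $\Pi([0,\varepsilon_p])$ of them, which is $o_{\mathbb P}(\sqrt L)$ by the same Markov bound. Leaving them out of the normalization, or out of the statistic altogether, does not change the limit.

### 6.2 Additional file 2 — Proof of Theorem 2

We may assume that $\|\lambda\|_1>0$. Here $C$ depends only on the quantities allowed for $C_2$. Put
$$B(h)=\|K_h\star\lambda-\lambda\|_2,\qquad e_h=\hat\lambda_h-K_h\star\lambda,\qquad S=\max_{h\in\mathcal H}\{\|e_h\|_2-v(h)\}_+.$$

**The deterministic step.** This is the usual argument of [7], also followed in [1]. We have
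$$K_h\star\hat\lambda_{h'}-\hat\lambda_{h'}=K_{h'}\star(K_h\star\lambda-\lambda)+K_h\star e_{h'}-e_{h'},$$
so Young's convolution inequality gives $A(h)\le\|K\|_1B(h)+(1+\|K\|_1)S$. Since $K_h\star\hat\lambda_{\hat h}=K_{\hat h}\star\hat\lambda_h$, the definitions of $A$ and $\hat h$ give
$$\|\hat\lambda_{\hat h}-\hat\lambda_h\|_2\le A(h)+\mathrm{pen}(\hat h)+A(\hat h)+\mathrm{pen}(h)\le2A(h)+2\,\mathrm{pen}(h).$$
Also $\|\hat\lambda_h-\lambda\|_2\le B(h)+v(h)+S$. Hence, for every $h\in\mathcal H$,
$$\|\hat\lambda_{\hat h}-\lambda\|_2\le(3+2\|K\|_1)\big(B(h)+v(h)+S\big).$$
As $\mathbb E\,v(h)^2=(1+\eta)^2\|\lambda\|_1\|K\|_2^2/(nh)$, it remains to prove that $\mathbb ES^2\le C/n$.

**A sixth moment.** Fix $h=1/D\in\mathcal H$. Put $d\mu=n\lambda(x)\,dx$ and $k_x=K_h(\cdot-x)$, and set
$$\kappa=\|k_x\|_2^2=D\|K\|_2^2,\qquad V=\kappa\,n\|\lambda\|_1,\qquad \xi=ne_h=\int k_x\,(dN^a-d\mu)(x),\qquad W=\|\xi\|_2^2-V.$$

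**Lemma 2.** $(\mathbb EW^6)^{1/6}\le Cn\sqrt D$.

*Proof.* Mecke's formula [17, Theorem 4.1] states that
$$\mathbb E\int f(x,N^a)\,dN^a(x)=\mathbb E\int f(x,N^a+\delta_x)\,d\mu(x)$$
for $f$ non-negative or integrable, where $\delta_x$ is the Dirac mass at $x$. Every integrand below is bounded by a polynomial in $N_{tot}$, because $\|\xi\|_2\le\sqrt\kappa\,(N_{tot}+n\|\lambda\|_1)$.

Let $g(x)=\langle\xi,k_x\rangle$, so that $W=\int g\,dN^a-\int(g+\kappa)\,d\mu$. Adding a point at $x$ turns $g(x)$ into $g(x)+\kappa$ and $W$ into $W+2g(x)+\kappa$. Mecke's formula with $f=g(x)W^5$ therefore gives
$$\mathbb EW^6=\mathbb E\int(g+\kappa)\big[(W+2g+\kappa)^5-W^5\big]d\mu\le5\,\mathbb E\int q^2(|W|+q)^4\,d\mu,\tag{2}$$
where $q=2|g|+\kappa$.

Since $D\le\delta n$, we have $\kappa\le Cn$. The Cauchy–Schwarz inequality and Young's convolution inequality give
$$\sup_x g^2\le\kappa\|\xi\|_2^2\le Cn\|\xi\|_2^2,\qquad \int g^2d\mu\le n\|\lambda\|_\infty\|K\|_1^2\|\xi\|_2^2.$$
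Moreover $\kappa^2\le Cn\kappa\le CV$ and $\int\kappa^2d\mu=\kappa V\le CnV$. So both $\sup_xq^2$ and $\int q^2d\mu$ are at most $s:=Cn(|W|+V)$.

Write $w=(\mathbb EW^6)^{1/6}<\infty$ and $\sigma=(\mathbb Es^3)^{1/3}$, so that $\sigma\le Cn(w+V)$. By (2) and the inequalities of Hölder and Minkowski,
$$w^6\le5\,\mathbb E\big[s(|W|+\sqrt s)^4\big]\le5\sigma(w+\sqrt\sigma)^4.$$
Whether or not $w\ge\sqrt\sigma$, it follows that $w^2\le80\sigma\le Cn(w+V)$. Hence $w\le C(n+\sqrt{nV})\le Cn\sqrt D$. □

**Summing over the bandwidths.** Let $c=(1+\eta)^2-1>0$ and
$$\widetilde W=W-(1+\eta)^2\kappa\,(N_{tot}-n\|\lambda\|_1).$$
A Poisson variable with mean $u$ has sixth central moment $u+25u^2+15u^3$, and $\kappa\sqrt n\le Cn\sqrt D$. So Lemma 2 gives $\mathbb E\widetilde W^6\le Cn^6D^3$. Since $(u_1-u_2)_+^2\le(u_1^2-u_2^2)_+$ for $u_1,u_2\ge0$,
$$n^2\{\|e_h\|_2-v(h)\}_+^2\le\big\{\|\xi\|_2^2-(1+\eta)^2\kappa N_{tot}\big\}_+=\{\widetilde W-cV\}_+\le\frac{\widetilde W^6}{(cV)^5}.$$
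As $V=nD\|K\|_2^2\|\lambda\|_1$, the right-hand side has mean at most $Cn/D^2$. Bounding the maximum by the sum gives
$$\mathbb ES^2\le\frac Cn\sum_{D\ge1}D^{-2}\le\frac Cn.\qquad\square$$

### 6.3 Additional file 3 — Proof of Theorem 3

**Moments.** In one trial, let $Q_t$ be one plus the number of spikes of all neurons in $[-J\Delta,t]$. The total intensity is at most $CQ_{t-}$, and $(u+1)^3-u^3\le7u^2$ for $u\ge1$. If $\tau$ is the time of the $k$-th spike after $0$, then
$$\mathbb EQ_{t\wedge\tau}^3\le\mathbb EQ_0^3+7C\int_0^t\mathbb EQ_{s\wedge\tau}^3\,ds.$$
These expectations are finite because $Q_{t\wedge\tau}\le Q_0+k$. Gronwall's lemma, followed by $k\to\infty$, gives $\mathbb EQ_T^3<\infty$.

On $[0,T]$, both $\|R_t\|$ and $\lambda_\ell(t)$ are at most $CQ_T$. This has three consequences.

- By the law of large numbers, $\mathbf G/n$ converges to $\Gamma=\mathbb E\int_a^bR_tR_t'\,dt$.
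- The vector $\mathbf b-\mathbf G\beta_\ell$ is a sum of $n$ independent copies of the martingale integral $\int_a^bR_t\,(dN_\ell(t)-\lambda_\ell(t)dt)$. This integral is centred, with second moment $\mathbb E\int_a^b\|R_t\|^2\lambda_\ell(t)\,dt\le C\,\mathbb EQ_T^3$. Hence $\|\mathbf b-\mathbf G\beta_\ell\|=O_{\mathbb P}(\sqrt n)$.
- Both $\hat V_z$ and $\hat B_z^3$ are at most $C\sum_i(Q_T^{(i)})^3=O_{\mathbb P}(n)$. Hence $\|d\|=O_{\mathbb P}(\sqrt{n\ln n})$, for either choice of weights.

**The matrix $\Gamma$ is positive definite.** Suppose that $v'\Gamma v=0$. By Fubini's theorem, there is a $t\in(\max(a,J\Delta),b)$ such that $v'R_t=0$ almost surely.

We use the likelihood formula for point processes [18, Section 7.3]. Given the history up to time $0$, the spikes in $(0,t]$ have density
$$\prod_{j=1}^M\Big(e^{\int_0^t(1-\lambda_j)}\prod_{s\in N_j\cap(0,t]}\lambda_j(s)\Big)$$
with respect to $M$ independent unit-rate Poisson processes. By (H), this density is positive on every finite configuration.

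So the window $[t-J\Delta,t)$ is empty with positive probability, which forces the first coordinate of $v$ to vanish. For each $(j,k)$, the window also has positive probability of containing exactly one spike, from neuron $j$ and in bin $k$. This forces $v_{j,k}=0$. Thus $v=0$.

**The first-order condition.** For some $c>0$, all eigenvalues of $\mathbf G$ exceed $cn$ with probability tending to one. On this event the minimizer $\tilde\beta$ exists and is unique, and it satisfies $|(\mathbf G\tilde\beta-\mathbf b)_z|\le d_z$ for every $z$. Therefore
$$cn\,\|\tilde\beta-\beta_\ell\|\le\|\mathbf G(\tilde\beta-\beta_\ell)\|\le\|d\|+\|\mathbf b-\mathbf G\beta_\ell\|=O_{\mathbb P}(\sqrt{n\ln n}).\qquad\square$$
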